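# The optimal approximation ratio of tree-based greedy pursuit under the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract** Multipath matching pursuit (MMP) replaces the exhaustive search for the best $K$ columns of an $M\times N$ matrix by a greedy tree search. We determine how close such a search can come to the exhaustive one, with no assumption on the signal or the noise. Suppose that the restricted isometry constant of order $tK$ is at most $\delta$, where $t\ge2$ is an integer. We give an explicit function $\rho(\delta,t)$ with two properties. When $\rho$ is finite, a variant of the MMP with at most $(C(\delta,t)/\varepsilon)^{8K}$ nodes finds at most $K$ columns whose squared residual is within a factor $\rho+\varepsilon$ of the optimum. For large $K$, no algorithm that works from the correlations with the measurements and with $o(N/K)$ selected columns can guarantee a factor below $\rho$. For fixed $\delta$ we have $\rho=1+\Theta(1/t)$, whereas the ratio of every polynomial-time algorithm stays bounded away from 1 unless P = NP. For fixed $\delta$ and a sufficiently high isometry order, the time needed for ratio $1+\varepsilon$ is $(1/\varepsilon)^{\Theta(K)}$ times a polynomial, where the lower bound assumes the gap exponential time hypothesis.

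**Keywords** compressed sensing, multipath matching pursuit (MMP), best subset selection, approximation ratio, restricted isometry property (RIP)

## 1 Introduction

A basic task in compressed sensing and in regression is to explain a vector $y\in\mathbb R^M$ by a few columns of a matrix $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{M\times N}$. For an index set $\Lambda$, let $P_\Lambda^\perp$ be the projection onto the orthogonal complement of the columns indexed by $\Lambda$, and let $r_\Lambda=P_\Lambda^\perp y$. Exhaustive search over all sets of at most $K$ columns attains

$$E_K(y)=\min_{|\Lambda|\le K}\|r_\Lambda\|^2,$$

where $\|\cdot\|$ is the Euclidean norm. An algorithm has *ratio* $R$ if, for every $y$, it returns a set $\Lambda$ with $|\Lambda|\le K$ and $\|r_\Lambda\|^2\le R\,E_K(y)$. The problem is intractable for general matrices [1, 2], so one usually assumes the restricted isometry property (RIP) [3]. We write $\delta_n\le\delta$ if

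$$(1-\delta)\|u\|^2\le\|\Phi u\|^2\le(1+\delta)\|u\|^2$$

for every $u$ with at most $n$ nonzero entries. Throughout, $0<\delta<1$, $\kappa=(1+\delta)/(1-\delta)$ and $N\ge K$.

Tree-based greedy algorithms [4–6] lie between orthogonal matching pursuit (OMP) and exhaustive search. The multipath matching pursuit (MMP) of Kwon, Wang and Shim [4] gives every candidate $L$ children and returns the final candidate with the smallest residual. Zhao, Bai and Tao [7] proved exact recovery under $\delta_{K+L}<\sqrt L/(\sqrt K+\sqrt L)$; see also [8]. They also proved support recovery when every nonzero entry is well above the noise, and they raised the problem of better bounds for the MMP and for other tree-based algorithms. Li, Wang and Yuan [9] obtained the sharp noiseless condition $\delta_{K+L}<\sqrt{L/(K+L)}$.

These results do not show what the exponential cost of a tree is good for. For $L\ge K/3$, the condition of [9] is exactly the one under which $l_1$ minimization succeeds in polynomial time [10].

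For arbitrary $y$, ratios are known under small coherence [11, 12], and constant ratios follow from the RIP analyses of CoSaMP and subspace pursuit [13, 14]. Other results allow more than $K$ columns [15, 16], with a conditional limit on how few suffice [17], or bound the explained energy instead of the residual [18]. To our knowledge, no optimal ratio under the RIP has been identified.

This paper identifies it for tree searches whose size does not depend on $N$. Let $t\ge2$ be an integer. For $0\le\mu\le(\kappa-1)/t$, put

$$A(\mu)=1+\frac{(t-1)\mu^2}{\kappa-1-\mu},\qquad D(\mu)=\kappa-(t-1)\mu .$$

Let $\kappa_t=2t+2\sqrt{t^2-t}$, and define

$$\rho(\delta,t)=\max_{0\le\mu\le(\kappa-1)/t}\ \frac{1-\mu/D(\mu)}{1-\mu/A(\mu)}\qquad\text{if }\kappa<\kappa_t, \tag{1}$$

and $\rho(\delta,t)=\infty$ otherwise. For example, $\rho(1/2,2)\approx1.44$. For fixed $\delta$,

$$\rho(\delta,t)=1+\frac{(\sqrt\kappa-1)^2}{t}+O(t^{-2}). \tag{2}$$

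Our main results concern matrices with $\delta_{tK}\le\delta$.

- If $\rho$ is finite, a tree search with $2^{O(K)}$ nodes has ratio $\rho+\varepsilon$, for any fixed $\varepsilon>0$ (Theorem 2).
- For large $K$, a ratio below $\rho$ requires inspecting $\Omega(N/K)$ columns as $N\to\infty$, whatever branching and pruning rules are used (Theorem 3). This bound is unconditional in the access model of Subsection 3.2.1.
- An unrestricted algorithm with ratio below $\rho$ would detect a sparse negative spike in a covariance matrix from $O(K\log N)$ samples (Theorem 4).

We also determine the cost of approaching exhaustive search when $\delta$ is fixed. If the RIP holds at a sufficiently large order $O(K/\varepsilon)$, then the unmodified MMP has ratio $1+\varepsilon$, and so does a tree with $(O(1/\varepsilon))^K$ nodes (Theorem 1). For small $\varepsilon$, polynomial time does not suffice unless P = NP, and the order of the exponent is optimal under the gap exponential time hypothesis (Theorem 5).

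The proofs borrow several known ideas. Restricting a search to highly ranked elements is standard in parameterized approximation [19, 20]. Our search directions come from fully corrective Frank–Wolfe steps [21] over a ball of the $k$-support norm [22]. Writing a vector as an average of sparse vectors is Maurey's method [23], and it also underlies [10]. The hardness proof uses the conflict graph of [24].

Section 2 describes the algorithm and collects lemmas. Section 3 contains the theorems, and Section 4 concludes.

## 2 The batch MMP algorithm and some preliminary properties

Rescaling $\Phi$ changes no residual. We therefore divide $\Phi$ by $\sqrt{1-\delta}$, so that the RIP of order $n$ reads

$$\|u\|^2\le\|\Phi u\|^2\le\kappa\|u\|^2\qquad\text{whenever } |\operatorname{supp}u|\le n. \tag{3}$$

This scaling is used except in Remark 2 and Theorem 5. The transpose is denoted by $*$.

### 2.1 Description of the algorithm

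A node of the tree is an index set $s$. At a node with $|s|<K$ and $r_s\ne0$, write

$$k=K-|s|,\qquad w=r_s/\|r_s\|,$$

and let $\Psi$ be the matrix with columns $\psi_j=P_s^\perp\phi_j$, $j\notin s$.

The MMP extends $s$ by one of the $L$ indices best correlated with $w$. We make two changes. The indices may be ranked against several vectors, called *probes*, and they may be added in batches.

For a probe $g$, rank the indices outside $s$ by decreasing $|\langle\psi_j,g\rangle|$, breaking ties by index. Let $I_n(g)$ consist of the first $n$ of them, or all of them if there are fewer. Fix an integer $h\ge1$. A set $S$ is *admissible* for $g$ if

$$1\le|S|\le k\qquad\text{and}\qquad S\subseteq I_{h|S|}(g).$$

Thus an index far down the ranking can enter only as part of a large batch.

**Algorithm 1** Batch MMP

1. Start from the root $s=\emptyset$.
2. At every node with $|s|<K$ and $r_s\ne0$, compute a set $\mathcal G$ of probes. Create the child $s\cup S$ for each $S$ that is admissible for some $g\in\mathcal G$.
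3. Output a node with the smallest residual.

The simplest choice is $\mathcal G=\{w\}$. To reach the optimal ratio we use more probes. Let $\eta$ be the reciprocal of a positive integer, let $h=\eta^{-2}$, and set

$$\beta_{\max}=\lceil(\kappa+1)/\eta\rceil,\qquad \mathcal B=\{0,\eta,2\eta,\dots,\beta_{\max}\}.$$

For a probe $g$, let $u_g$ maximize $\langle g,\Psi u\rangle$ over the vectors $u$ of norm $\eta$ supported on $I_{hk}(g)$. Put $m_g=\Psi u_g$, so that

$$\langle g,m_g\rangle=h^{-1/2}\,\|\Psi_{I_{hk}(g)}^*g\|. \tag{4}$$

**Algorithm 2** Probes at a node

1. Set $\mathcal G=\{w\}$.
2. Let $\mathcal C=\operatorname{conv}\{\pm m_g:g\in\mathcal G\}$. For each $\beta\in\mathcal B$, let $m(\beta)$ be the point of $\mathcal C$ nearest to $\beta w$, and let $g(\beta)=\beta w-m(\beta)$.
3. If some $\beta\in\mathcal B$ violates
$$\langle g(\beta),\,m_{g(\beta)}-m(\beta)\rangle\le\eta, \tag{5}$$
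add one such $g(\beta)$ to $\mathcal G$ and return to step 2. Otherwise add all the $g(\beta)$ to $\mathcal G$ and stop.

### 2.2 Properties of the RIP and of the tree

The first lemma is standard; compare Lemma 5 in [7].

**Lemma 1.** If $\Phi$ satisfies (3) with order $n$, then $\Psi$ satisfies (3) with order $n-|s|$.

*Proof.* A projection does not increase norms, which gives the upper bound. Also $\Psi u=\Phi(u-u')$ for some $u'$ supported on $s$, and $\|u-u'\|\ge\|u\|$. This gives the lower bound. ∎

**Lemma 2.** Let $U$ be a set of $k$ indices outside $s$, no subset of which is admissible for $g$. Then $|I_{hk}(g)|=hk$ and

$$\|\Psi_U^*g\|^2\le h^{-1}\|\Psi_{I_{hk}(g)}^*g\|^2. \tag{6}$$

*Proof.* For $1\le d\le k$, the $d$-th best element of $U$ has rank greater than $hd$, since otherwise the best $d$ elements of $U$ would be admissible. Its squared correlation is therefore at most the average squared correlation over the ranks $h(d-1)+1,\dots,hd$. Summing over $d$ gives (6). ∎

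**Lemma 3.** If every node uses at most $J$ probes, then Algorithm 1 creates at most $(9Jh)^K$ nodes.

*Proof.* Put $b=3Jh$. A node has at most $J\binom{hd}{d}\le J(eh)^d\le b^d$ children that add $d$ indices. Let $n_k$ be the largest size of a subtree with $k$ indices still to be chosen. Then $n_0=1$ and $n_k\le1+\sum_{d=1}^kb^dn_{k-d}$. By induction, $n_k\le1+\frac12(3b)^k\le(3b)^k$ for $k\ge1$. ∎

For Algorithm 2 we need to write $u_g$ as an average of sparse vectors. Split $I_{hk}(g)$ into $h$ blocks of at most $k$ indices, allowing empty blocks. Choose one block uniformly at random, and let $X_g$ be $hu_g$ restricted to that block. Then $X_g$ has at most $k$ nonzero entries, and

$$\mathbb EX_g=u_g,\qquad \mathbb E\|X_g\|^2=h\|u_g\|^2=1. \tag{7}$$

**Lemma 4.** If (3) holds with order $K$, then $\|m_g\|\le\sqrt\kappa$ for every $g$, and Algorithm 2 stops with $O(\eta^{-6})$ probes. The implied constant depends only on $\kappa$.

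*Proof.* By (7), Jensen's inequality and Lemma 1, $\|m_g\|^2\le\mathbb E\|\Psi X_g\|^2\le\kappa$.

Suppose that $g(\beta)$ is added because (5) fails. The new set $\mathcal C$ contains $m(\beta)+\gamma(m_{g(\beta)}-m(\beta))$ with $\gamma=\eta/(4\kappa)$. Hence $\operatorname{dist}^2(\beta w,\mathcal C)$ falls by at least

$$2\gamma\eta-4\kappa\gamma^2=\eta^2/(4\kappa).$$

This squared distance never increases, and it is at most $\beta_{\max}^2$ because $0\in\mathcal C$. So each of the $O(\eta^{-2})$ values of $\beta$ causes $O(\eta^{-4})$ additions. ∎

The following facts about (1) are verified in Appendix A.

**Lemma 5.** On the interval $0\le\mu\le(\kappa-1)/t$, the following hold.

(i) $A,D\ge1$, and $A(\mu)-\mu=1$ at both endpoints. The inequality $A(\mu)>\mu$ holds on the whole interval if and only if $\kappa<\kappa_t$.

(ii) If $\kappa<\kappa_t$, the maximum in (1) exceeds 1 and is attained at an interior point. It tends to infinity as $\kappa\uparrow\kappa_t$.

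(iii) The expansion (2) holds.

## 3 Main results

### 3.1 Approximation guarantees for arbitrary measurements

#### 3.1.1 Branching on the residual

We first show that the residual alone is a good enough probe when the RIP order is high.

**Theorem 1.** Let $h>\kappa$ be an integer, and suppose that $\delta_{hK}\le\delta$. Then Algorithm 1 with $\mathcal G=\{w\}$ creates at most $(9h)^K$ nodes and has ratio $(1-\kappa/h)^{-1}$. If $N\ge hK$, the MMP with $L=hK$ has the same ratio. For $h=\lceil\kappa(1+1/\varepsilon)\rceil$, the ratio is at most $1+\varepsilon$.

*Proof.* Let $T$ be an optimal set, enlarged if necessary so that $|T|=K$. Let $s$ be maximal under inclusion among the nodes contained in $T$. We may assume that $s\ne T$ and $r_s\ne0$. Then $U=T\setminus s$ has no admissible subset.

The difference $\|r_s\|^2-E_K(y)$ is the squared norm of the projection of $r_s$ onto the range of $\Psi_U$. By Lemma 1, the singular values of $\Psi_U$ are at least 1. Also $\langle\psi_j,r_s\rangle=\langle\phi_j,r_s\rangle$. Lemma 2 and (3) therefore give

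$$\|r_s\|^2-E_K(y)\le\|\Psi_U^*r_s\|^2\le\frac1h\|\Phi_{I_{hk}(w)}^*r_s\|^2\le\frac\kappa h\|r_s\|^2 .$$

This proves the ratio, and Lemma 3 bounds the number of nodes.

For the MMP, choose a maximal candidate $s\subseteq T$ in the same way. The set $I$ of the $L$ indices selected at $s$ misses $U$. Hence

$$\|\Phi_U^*r_s\|^2\le(K/L)\|\Phi_I^*r_s\|^2\le(\kappa/h)\|r_s\|^2,$$

and the same bound on $\|r_s\|$ follows. Descendants of $s$ have no larger residual. ∎

#### 3.1.2 The optimal ratio

Theorem 1 ties the width of the tree to the RIP order. We now fix the order and let the tree be wider.

**Theorem 2.** Let $t\ge2$ be an integer, and suppose that $\kappa<\kappa_t$. There is a constant $C=C(\delta,t)$ such that the following holds for every $0<\varepsilon\le1$ and a suitable $\eta=\eta(\delta,t,\varepsilon)$. On every matrix with $\delta_{tK}\le\delta$, Algorithm 1 with the probes of Algorithm 2 creates at most $(C/\varepsilon)^{8K}$ nodes and has ratio $\rho(\delta,t)+\varepsilon$.

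*Proof.* The constants in $O(\cdot)$ depend only on $\delta$ and $t$. Choose $T$ and $s$ as in the proof of Theorem 1. Again we may assume that $s\ne T$ and $r_s\ne0$. Then no subset of $U=T\setminus s$ is admissible for any probe at $s$. Since $tK-|s|\ge tk$, the matrix $\Psi$ satisfies (3) with order $tk$.

Let $\Psi x$ be the projection of $r_s$ onto the range of $\Psi_U$, with $x$ supported on $U$. If $x=0$, then $s$ is already optimal. Otherwise put

$$\xi=x/\|x\|,\qquad z=\Psi\xi,\qquad a=\|z\|^2,\qquad q=\langle w,z\rangle .$$

Then $1\le a\le\kappa$, $0<q\le\sqrt\kappa$, and

$$E_K(y)/\|r_s\|^2=1-q^2/a. \tag{8}$$

We will show that some child of $s$ is nearly as good as $T$.

*Step 1: a point of $\mathcal C$ that can replace $z$.* Let $\mathcal C$, $m(\beta)$ and $g(\beta)$ be those of the last pass of Algorithm 2. By (4) and (6), every probe $g$ satisfies

$$\langle g,z\rangle\le\|\Psi_U^*g\|\le\langle g,m_g\rangle .$$

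Together with (5), this gives $\langle g(\beta),m(\beta)-z\rangle\ge-\eta$. Writing $p(\beta)=\langle w,m(\beta)\rangle$, we obtain

$$\beta\,(p(\beta)-q)+\langle m(\beta),z\rangle-\|m(\beta)\|^2\ge-\eta\qquad(\beta\in\mathcal B). \tag{9}$$

Since $\langle m(\beta),z\rangle\le\kappa$, it follows that $p(\beta_{\max})\ge q-(\kappa+1)/\beta_{\max}\ge q-\eta$.

Let $\beta$ be the smallest grid point with $p(\beta)\ge q-\eta$. Projection onto a convex set is 1-Lipschitz. So if $\beta>0$, then $p(\beta)\le p(\beta-\eta)+\eta<q$. Thus the first term of (9) is nonpositive in every case. With

$$m=m(\beta),\qquad p=\langle w,m\rangle,\qquad\mu=\|m\|^2,$$

we have shown that

$$q-\eta\le p\le\sqrt\mu,\qquad\langle m,z\rangle\ge\mu-\eta. \tag{10}$$

*Step 2: rounding to a child.* Write $m$ as a convex combination of the vectors $\pm m_g$. Choose one term at random according to its weight, and let $X$ be the corresponding $\pm X_g$. By (7), the mean $u=\mathbb EX$ satisfies

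$$\Psi u=m,\qquad\|u\|\le\eta,\qquad\mathbb E\|X\|^2=1.$$

By Lemma 2, every block has exactly $k$ elements, so every block is admissible. Hence $X$ is always supported on a set $S$ for which $s\cup S$ is a child of $s$.

Put $\sigma=\mathbb E\|\Psi X-m\|^2$, so that $\sigma+\mu=\mathbb E\|\Psi X\|^2\ge1$. The output $\hat s$ of the algorithm satisfies

$$\frac{\|r_{\hat s}\|^2}{\|r_s\|^2}\le\min_{c\in\mathbb R}\mathbb E\|w-c\Psi X\|^2=1-\frac{p^2}{\sigma+\mu}. \tag{11}$$

*Step 3: three applications of the RIP.* Let $X_1,\dots,X_t$ be independent copies of $X$. Apply the upper bound in (3) to $X_1+\dots+X_t$ and take expectations. This gives $t\sigma+t^2\mu\le\kappa(t+t(t-1)\|u\|^2)$, and so

$$\sigma+t\mu\le\kappa+O(\eta). \tag{12}$$

The lower bound in (3), applied to $X_1-X_2$, gives $\sigma\ge1-\|u\|^2$. With (12), this yields $\mu\le(\kappa-1)/t+O(\eta)$. Therefore

$$\mu_0:=\min\{\mu,(\kappa-1)/t\}=\mu+O(\eta),$$

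and (12) implies

$$\sigma+\mu\le D(\mu_0)+O(\eta). \tag{13}$$

Next let $Y=(X_1+\dots+X_{t-1})/(t-1)$ and $0\le\alpha\le1$. The vector $\xi-\alpha Y$ has at most $tk$ nonzero entries. Moreover $\langle\xi,u\rangle\le\eta$ and $\mathbb E\|Y\|^2\ge1/(t-1)$. The lower bound in (3) gives, in expectation,

$$a-2\alpha\langle m,z\rangle+\alpha^2\Big(\mu+\frac\sigma{t-1}\Big)\ge1-2\alpha\eta+\frac{\alpha^2}{t-1}.$$

Using (10) and (12), we get

$$a\ge1+2\alpha\mu_0-\alpha^2\,\frac{\kappa-1-\mu_0}{t-1}-O(\eta).$$

The value $\alpha=(t-1)\mu_0/(\kappa-1-\mu_0)$ lies in $[0,1]$, and it gives

$$a\ge A(\mu_0)-O(\eta). \tag{14}$$

*Step 4: comparison of the residuals.* Let $\nu=\min\{q^2,\mu_0\}$. By (10), $q^2=\nu+O(\eta)$ and $p^2\ge\nu-O(\eta)$. The quantities $a$, $\sigma+\mu$, $A(\mu_0)$ and $D(\mu_0)$ are all at least 1. So (8), (11), (13) and (14) give

$$\frac{\|r_{\hat s}\|^2}{\|r_s\|^2}\le1-\frac\nu{D(\mu_0)}+O(\eta),\qquad
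\frac{E_K(y)}{\|r_s\|^2}\ge1-\frac\nu{A(\mu_0)}-O(\eta).$$

The inequality

$$1-\nu/D(\mu_0)\le\rho\,\big(1-\nu/A(\mu_0)\big)$$

is affine in $\nu$. It holds at $\nu=0$ because $\rho\ge1$, and at $\nu=\mu_0$ by (1). It therefore holds for our $\nu$.

By Lemma 5(i) and compactness, $1-\nu/A(\mu_0)\ge1-\mu_0/A(\mu_0)$ is bounded below by a positive constant depending only on $\delta$ and $t$. For small $\eta$, it follows that

$$\|r_{\hat s}\|^2\le(\rho+O(\eta))E_K(y).$$

Take $\eta=1/\lceil C_1/\varepsilon\rceil$ with $C_1=C_1(\delta,t)$ large. By Lemmas 3 and 4, the tree has $(O(\eta^{-8}))^K$ nodes. ∎

**Remark 1.** At each node, Algorithm 2 uses matrix–vector products, sorting, and quadratic programs whose number and size are bounded in terms of $\delta,t,\varepsilon$. For fixed values of these parameters, the total cost is $2^{O(K)}\operatorname{poly}(M,N)$ arithmetic operations.

**Remark 2.** Return to the original scaling, and let $y=\Phi x+v$, where $x$ has $K$ nonzero entries and $\delta_{2K}\le\delta$. Then $E_K(y)\le\|v\|^2$. The least squares estimate $\hat x$ produced by an algorithm with ratio $R$ therefore satisfies

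$$\|x-\hat x\|\le\frac{1+\sqrt R}{\sqrt{1-\delta}}\,\|v\|.$$

The support is recovered if the smallest nonzero magnitude of $x$ exceeds the right-hand side. As $R\to1$, the constant tends to $2/\sqrt{1-\delta}$, which is the constant obtained for exhaustive search in Theorem 3 of [7].

### 3.2 Optimality of the ratio

#### 3.2.1 Greedy algorithms with arbitrary branching and pruning

A *column-inspection algorithm* is given $y$, $\Phi^*y$ and all the column norms. It may then inspect indices $j$ adaptively, receiving $\phi_j$ and the whole vector $\Phi^*\phi_j$ each time. It may use randomness and unlimited computation.

Such an algorithm knows the correlations of all $N$ columns with every linear combination of $y$ and the inspected columns. The model therefore contains the OMP, orthogonal least squares, CoSaMP, subspace pursuit, the MMP, A\*OMP and the batch MMP. The algorithm of Theorem 2 inspects a number of columns that is bounded independently of $N$.

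**Theorem 3.** For every $\delta\in(0,1)$ and integer $t\ge2$, there is $K_0$ such that the following holds for $K\ge K_0$ and $N\ge tK$. Consider any column-inspection algorithm that inspects at most $Q$ columns and outputs a set $\Lambda$ with $|\Lambda|\le K$. There are a matrix $\Phi\in\mathbb R^{(N+1)\times N}$ with $\delta_{tK}\le\delta$ and a vector $y$ such that, with probability at least $1-K(Q+K)/N$,

- $\|r_\Lambda\|^2\ge\rho(\delta,t)E_K(y)>0$ if $\kappa<\kappa_t$;
- $\|r_\Lambda\|^2>0=E_K(y)$ if $\kappa\ge\kappa_t$.

*Proof.* If $\kappa<\kappa_t$, let $\mu$ attain the maximum in (1). Otherwise let $\mu$ solve $A(\mu)=\mu$. By Lemma 5, we can take $0<\mu<(\kappa-1)/t$ in both cases. Write $A=A(\mu)$ and $D=D(\mu)$, and put

$$\sigma=\kappa-t\mu>1,\qquad\theta=D-A=\frac{(\sigma-1)(\kappa-1)}{\kappa-1-\mu}>0. \tag{15}$$

Then $\sigma+\mu=D$ and $\sigma-\theta=A-\mu\ge0$. Let $K_0=1+\lceil\theta/(t\mu)\rceil$.

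For a set $T$ of $K$ indices, let $\mathbf 1_T$ be its indicator vector and $I_T$ the corresponding coordinate projection. Define

$$H=\sigma I-\frac\theta{K-1}(\mathbf 1_T\mathbf 1_T^*-I_T),\qquad
\Phi=\begin{bmatrix}\sqrt{\mu/K}\,\mathbf 1^*\\ H^{1/2}\end{bmatrix},\qquad y=e_1 .$$

The eigenvalues of $H$ are $\sigma-\theta$, $\sigma$ and $\sigma+\theta/(K-1)$, so the square root exists. The Gram matrix is $G=H+(\mu/K)\mathbf 1\mathbf 1^*$. We verify (3) on an arbitrary set $\Gamma$ of $tK$ indices.

*Upper bound.* The zero-sum vectors supported on $\Gamma\cap T$ are eigenvectors of $G_\Gamma$ with eigenvalue $\sigma+\theta/(K-1)\le\kappa$. A vector $u$ on $\Gamma$ orthogonal to them is constant on $\Gamma\cap T$, so $u^*(\mathbf 1_T\mathbf 1_T^*-I_T)u\ge0$. Hence $u^*Gu\le(\sigma+t\mu)\|u\|^2=\kappa\|u\|^2$.

*Lower bound.* Put $\xi=\mathbf 1_T/\sqrt K$. Since $\xi\xi^*\preceq I_T$, we have

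$$G\succeq G_0:=\sigma I-\theta\xi\xi^*+(\mu/K)\mathbf 1\mathbf 1^*. \tag{16}$$

On $\Gamma$, the matrix $G_0-I$ equals $F-\theta\xi_\Gamma\xi_\Gamma^*$, where $F=(\sigma-1)I+(\mu/K)\mathbf 1\mathbf 1^*$ is positive definite. With $f=|\Gamma\cap T|/K$, the Sherman–Morrison formula gives

$$\xi_\Gamma^*F^{-1}\xi_\Gamma=\frac1{\sigma-1}\Big(f-\frac{\mu f^2}{\kappa-1}\Big).$$

This is increasing in $f\in[0,1]$ because $2\mu\le\kappa-1$. At $f=1$ it equals $1/\theta$, by (15). Thus $F-\theta\xi_\Gamma\xi_\Gamma^*\succeq0$, which proves the lower bound.

*Residuals.* We have $\Phi^*y=\sqrt{\mu/K}\,\mathbf 1$ and $G_T\mathbf 1=A\mathbf 1$, so $E_K(y)\le1-\mu/A$. For a set $\Lambda$ of $K$ indices disjoint from $T$, we have $G_\Lambda\mathbf 1=D\mathbf 1$, so $\|r_\Lambda\|^2=1-\mu/D>0$. Smaller sets disjoint from $T$ do no better. If $\kappa<\kappa_t$, then $H$ is invertible, and so $E_K(y)>0$. The conclusion therefore holds whenever the output misses $T$.

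*Hiding $T$.* The initial data do not depend on $T$. For $j\notin T$, the vectors $\phi_j$ and $\Phi^*\phi_j$ are the same as for the matrix built from $H=\sigma I$. Fix the random choices of the algorithm and run it on that matrix. It inspects or outputs at most $Q+K$ indices. A uniformly random $T$ misses all of them with probability at least $1-K(Q+K)/N$, and in that event the run on $\Phi$ is identical. Averaging over the random choices yields a fixed $T$ with the stated probability. ∎

**Remark 3.** By Theorems 2 and 3, for every $K\ge K_0$ the number $\rho(\delta,t)$ is exactly the infimum of the ratios attainable with a number of inspections independent of $M$ and $N$.

#### 3.2.2 Unrestricted algorithms

An algorithm that reads the whole Gram matrix can find $T$ in the preceding example. A random version of the example, with only $O(K\log N)$ rows, gives a statement about all algorithms.

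The *negative spike problem* with strength $\omega\in(0,1)$ is the following. A matrix $Z\in\mathbb R^{M\times N}$ has independent rows with law $N(0,\Sigma)$. One must decide whether $\Sigma=I$ or $\Sigma=I-(\omega/K)\mathbf 1_T\mathbf 1_T^*$ for an unknown set $T$ of $K$ indices.

**Theorem 4.** Let $t\ge2$ be an integer and $1\le R<\rho(\delta,t)$. There are $\omega\in(0,1)$ and $C$, depending only on $\delta,t,R$, with the following property. Let $N\ge tK$ and $M\ge CK\log N$. One call on an $(M+1)\times N$ matrix to any algorithm that has ratio $R$ under $\delta_{tK}\le\delta$ solves the negative spike problem with error probability at most $1/N$.

*Proof.* By continuity and Lemma 5(ii), there are $\kappa'$ with $1<\kappa'<\min\{\kappa,\kappa_t\}$ and an interior point $\mu$ at which the quotient in (1), formed with $\kappa'$, exceeds $R$. Define $A,D,\sigma,\theta$ from $\kappa'$ and $\mu$ as in (15), and let $\omega=\theta/\sigma\in(0,1)$. Choose $\zeta\in(0,1)$ so small that

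$$\frac{1+\zeta}{1-\zeta}\,\kappa'\le\kappa,\qquad R(1+\zeta)(1-\mu/A)<(1-\zeta)(1-\mu/D). \tag{17}$$

Apply Gaussian concentration on each of the $\binom N{tK}$ subspaces $\Sigma^{1/2}\mathbb R^\Gamma$, $|\Gamma|=tK$, as in [25]. For $C$ large, with probability at least $1-1/N$,

$$(1-\zeta)u^*\Sigma u\le\|Zu\|^2/M\le(1+\zeta)u^*\Sigma u\qquad\text{whenever }|\operatorname{supp}u|\le tK. \tag{18}$$

Assume this event, and set

$$\Phi=(1-\zeta)^{-1/2}\begin{bmatrix}\sqrt{\mu/K}\,\mathbf 1^*\\ \sqrt{\sigma/M}\,Z\end{bmatrix},\qquad y=e_1 .$$

Under either hypothesis, the matrix $\sigma\Sigma+(\mu/K)\mathbf 1\mathbf 1^*$ lies between $G_0$ of (16) and $\sigma I+(\mu/K)\mathbf 1\mathbf 1^*$. Its principal submatrices of order $tK$ therefore have eigenvalues in $[1,\kappa']$. By (17) and (18), $\Phi$ satisfies (3) with order $tK$.

By (18) and the residual calculation in Theorem 3, we have $E_K(y)\ge(1-\zeta)(1-\mu/D)$ when $\Sigma=I$. In the spiked case, $E_K(y)\le(1+\zeta)(1-\mu/A)$. By (17), the residual returned by the algorithm distinguishes the two cases. ∎

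**Remark 4.** Negatively spiked models were used in [26] to give evidence that the RIP is hard to certify. We know of no method that solves the above problem from $O(K\log N)$ samples in time $f(K)\operatorname{poly}(N)$. Theorem 4 is only a reduction, and we do not prove that no such method exists.

### 3.3 Necessity of exponential time

Consider 3-CNF formulas with $n$ clauses in which each variable occurs at most $\Delta$ times. The gap problem is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma n$ clauses. This problem is NP-hard for suitable absolute constants $\Delta$ and $\gamma>0$ [27, 28]. The gap exponential time hypothesis (Gap-ETH) [29, 30], combined with the linear-size reduction of [28], states that for suitable constants $\Delta,\gamma,c_0>0$ it cannot be solved in time $O(2^{c_0n})$.

**Theorem 5.** Fix $\delta\in(0,1)$, and consider rational inputs $(\Phi,y)$ with $\delta_N\le\delta$.

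(i) There is an absolute constant $c>0$ such that attaining ratio $1+c\delta$ is NP-hard.

(ii) Under Gap-ETH there is a constant $c'>0$ such that, for every fixed $0<\varepsilon\le c'\delta$, no algorithm attains ratio $1+\varepsilon$ in time $(\delta/\varepsilon)^{c'K}$ times a polynomial in the input length.

*Proof.* Fix an integer $\ell\ge1$. For large $n$, we may discard fewer than $\ell$ clauses and halve $\gamma$, so that $n=\ell K$. Split the clauses into $K$ groups of size $\ell$. We may assume that each group is satisfiable.

Form a graph with one vertex for each pair consisting of a group and a satisfying assignment of that group's variables. Join two vertices if their assignments disagree on a variable. The graph has $N\le8^\ell K$ vertices and maximum degree at most $d=(3\ell\Delta+1)8^\ell$.

A satisfiable formula gives an independent set of size $K$. In the other case, every independent set has size at most $(1-\gamma)K$. Every set of $K$ vertices then spans at least $\gamma K$ edges, because deleting one endpoint of each edge leaves an independent set.

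Let $W$ be the adjacency matrix. Let $B$ be the edge–vertex incidence matrix, with extra rows containing a single 1 added so that $B^*B=dI+W$. Put $\lambda=\lceil\sqrt{3d/\delta}\,\rceil^{-2}$, so that $\delta/(12d)\le\lambda\le\delta/(3d)$. Define

$$\Phi=\begin{bmatrix}I\\ \sqrt\lambda\,B\end{bmatrix},\qquad y=\begin{bmatrix}\mathbf 1\\0\end{bmatrix}.$$

The eigenvalues of $\Phi^*\Phi$ lie in $[1,1+2\lambda d]$, so $\delta_N\le\delta$.

Let $S$ be a set of $K$ vertices spanning $e(S)$ edges. Put $\lambda'=\lambda/(1+\lambda d)$ and $V=\lambda'W_S$. Then

$$\|r_S\|^2=N-\frac{\mathbf 1^*(I+V)^{-1}\mathbf 1}{1+\lambda d}.$$

We have $\|V\|\le\lambda'd\le1/3$ and $(I+V)^{-1}=I-V+V(I+V)^{-1}V$. Also $\mathbf 1^*V\mathbf 1=2\lambda'e(S)$ and $\|V\mathbf 1\|^2\le2\lambda'^2d\,e(S)$. Hence

$$\mathbf 1^*(I+V)^{-1}\mathbf 1\le K-2\lambda'e(S)+3\lambda'^2d\,e(S)\le K-\lambda'e(S).$$

Let $E_0=N-K/(1+\lambda d)$. An independent set of size $K$ gives $E_K(y)\le E_0$ in the satisfiable case. In the other case,

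$$E_K(y)\ge E_0+\frac{\lambda\gamma K}{(1+\lambda d)^2}\ge E_0+\frac{\lambda\gamma K}2.$$

Since $E_0<8^\ell K$, a ratio $1+\varepsilon$ distinguishes the two cases whenever $\varepsilon\le\lambda\gamma/(2\cdot8^\ell)$. This holds if $\varepsilon\le\delta C_0^{-\ell}$, where $C_0\ge2$ depends only on $\Delta$ and $\gamma$.

Taking $\ell=1$ proves (i). For (ii), let $c'\le1/C_0$ and take $\ell=\lfloor\log(\delta/\varepsilon)/\log C_0\rfloor\ge1$. Then $(\delta/\varepsilon)^{c'K}\le C_0^{2c'\ell K}=C_0^{2c'n}$, which contradicts Gap-ETH when $c'$ is small. ∎

**Remark 5.** The matrices in Theorem 5 satisfy the RIP at every order. For fixed $\delta$ and large $t$, (2) gives $\rho(\delta,t)<1+c\delta$. The tree search of Theorem 2 then has a strictly better ratio than every polynomial-time algorithm, unless P = NP. Under Gap-ETH, the exponent $K\log(1/\varepsilon)$ in the cost of Theorem 1 is optimal up to a constant factor.

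## 4 Conclusion

For integer $t\ge2$ and large $K$, we have determined the best approximation ratio available under $\delta_{tK}\le\delta$ to greedy searches that inspect a number of columns independent of the matrix dimensions. It is the function $\rho(\delta,t)$ in (1), and a batch version of the MMP approaches it with $2^{O(K)}$ nodes whenever it is finite. As the RIP order grows, tree search approaches exhaustive search on every measurement vector, which no polynomial-time method can do unless P = NP. It remains open whether a standard worst-case complexity assumption makes $\rho$ optimal among all algorithms with running time $f(K)\operatorname{poly}(M,N)$. The case of noninteger $t$ is also open.

## Appendix A Proof of Lemma 5

Let $\bar\mu=(\kappa-1)/t$.

(i) The bounds $A,D\ge1$ are immediate. We have $A(0)=1$ and $A(\bar\mu)=D(\bar\mu)=1+\bar\mu$. Moreover,

$$A(\mu)-\mu=\frac{t\mu^2-\kappa\mu+\kappa-1}{\kappa-1-\mu},$$

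and the denominator is positive on $[0,\bar\mu]$.

If $\kappa\le2$, the numerator decreases on $[0,\bar\mu]$ and is positive at $\bar\mu$. If $\kappa>2$, it has its minimum at the interior point $\kappa/(2t)$, and this minimum is positive exactly when $\kappa^2<4t(\kappa-1)$. The roots of $\kappa^2=4t(\kappa-1)$ are $2t\pm2\sqrt{t^2-t}$, and the smaller root is below 2. So the condition is $\kappa<\kappa_t$.

(ii) The quotient in (1) equals 1 at both endpoints, and its derivative at 0 is $1-1/\kappa>0$. Its maximum therefore exceeds 1 and is attained in the interior. Its numerator is $(\kappa-t\mu)/D(\mu)\ge1/\kappa$. At $\mu=\kappa/(2t)$, its denominator tends to 0 as $\kappa\uparrow\kappa_t$.

(iii) Put $\mu=v/t$ with $0\le v\le\kappa-1$. Uniformly in $v$, we have $A=1+O(1/t)$ and $D=\kappa-v+O(1/t)$. The quotient is therefore

$$1+\frac vt\Big(1-\frac1{\kappa-v}\Big)+O(t^{-2}).$$

The coefficient of $1/t$ is largest at $v=\kappa-\sqrt\kappa$, where it equals $(\sqrt\kappa-1)^2$. ∎
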